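# Keyless Covert Communication over Alarm Two-Way Channels: log log n Rounds against a Moderately Stronger Eavesdropper, and a Factor-Two Limit at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study keyless covert communication over binary-input discrete memoryless alarm two-way channels when neither user has an advantage over the eavesdropper. The outputs are conditionally independent, the users' outputs have full support, and covertness is measured in relative entropy. If the eavesdropper is uniformly stronger on both links, we show that $k$ rounds of interaction carry only $O(n^{1/2-2^{-k}})$ bits in $n$ channel uses. Every bounded number of rounds then gives zero covert capacity. Nevertheless, the covert capacity is positive whenever, on one link, the eavesdropper's relative entropy between the two inputs is less than twice the listener's. When both conditions hold, $\Theta(\log\log n)$ rounds are necessary and sufficient to reach the square root law. The exponent $1/2-2^{-k}$ is the best possible over this class of channels. We also prove a converse for unlimited interaction, which shows that the factor two is optimal for binary symmetric links in the low-noise limit. The main technical challenge is to bound the secret coordination that users can build from their own covert signals.

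## I. Introduction

Two parties who hide their communication from an eavesdropper can typically exchange only $O(\sqrt n)$ bits in $n$ channel uses [2]. The constant in this square root law is known for point-to-point channels [3], [4]. When the eavesdropper has the better channel, point-to-point schemes need a secret key of order $\sqrt n$ bits [4], [5].

For secrecy, Maurer showed that interaction can replace both the key and the channel advantage [6]. Covertness poses a further difficulty, because the interaction must itself be hidden. Covert key generation [7] avoids this difficulty with a public channel whose use raises no suspicion. Covert key expansion [8] avoids it by starting from an existing key.

Erdoğan, Kann, Nosratinia and Bloch [1] introduced a two-way model with neither resource. They studied alarm channels, in which simultaneous transmissions betray the users, and assumed that each user has an advantage over the eavesdropper. They noted that cooperation could help a user who lacks this advantage. They also pointed to the absence of converse arguments that account for the communication spent on secret coordination.

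We treat the case in which *neither* user has an advantage. For alarm channels with conditionally independent outputs and full support at the users, our contributions are:

i) a keyless scheme that attains the square root law in $O(\log\log n)$ rounds if the eavesdropper's relative entropy is less than twice the listener's on one link;

ii) the bound $O(n^{1/2-2^{-k}})$ for all $k$-round schemes against a dominant eavesdropper (Definition 3.1), so that $\log_2\log n-O(1)$ rounds are necessary;

iii) a constant bound on the number of bits, for any amount of interaction, when the eavesdropper is sufficiently strong on both links. For binary symmetric links, its condition matches that of i) as the noise vanishes.

The benefit of additional rounds has been studied for key generation at positive rates [9], [10]. There, a fixed protocol can be repeated in parallel, so a positive rate does not need a number of rounds that grows with $n$. Parallel repetition multiplies the cost in covertness, and ii) shows that growth in the number of rounds can become unavoidable.

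Our scheme uses channel resolvability [4], [11], pulse-position modulation [12], and the chaining of keys across blocks [1], [8]. Both converses use the Csiszár–Körner sum identity [13]. The last converse also borrows conditionally independent and maximum-entropy couplings from the entropy approach to Sidorenko's inequality [14], [15]. Its auxiliary variable is built by repeatedly revealing likely positions, which recalls the heavy-query attack on Merkle's puzzles [16].

Section II fixes notation and Section III describes the model. Section IV states four lemmas, whose proofs are in the appendices. Section V presents the main results and Section VI proves them.

## II. Notation

All random variables take finitely many values. Logarithms are natural unless a base is shown, and $h$ is the binary entropy. We write $\mathbb H$, $\mathbb I$ and $\mathbb D$ for entropy, mutual information and relative entropy, and
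$$\mathbb D_{1+s}(P\|Q)\triangleq\tfrac1s\log\sum_x P(x)^{1+s}Q(x)^{-s},\qquad \mathbb D_\infty(P\|Q)\triangleq\log\max_x\frac{P(x)}{Q(x)}.$$
The letters $c,C$ denote positive constants that may change from line to line. They never depend on the blocklength or the number of rounds.

## III. Two-Way Covert Communication Model

Users 1 and 2 choose inputs in $\{0,1\}$, where $0$ is innocent. We call an input $1$ a *pulse*. Under the input pair $x$, User $i$ observes an output with law $P^{(i)}_x$ and the eavesdropper observes $Z\sim Q_x$. We assume the following throughout.

- **(A1)** The three outputs are conditionally independent given $x$.
- **(A2)** Every $P_x^{(i)}$ has full support, $P^{(2)}_{10}\ne P^{(2)}_{00}$, and $P^{(1)}_{01}\ne P^{(1)}_{00}$.
- **(A3)** $Q_{10}$ and $Q_{01}$ differ from $Q_{00}$ and are absolutely continuous with respect to it. The law $Q_{11}$ gives positive probability to an alarm symbol outside the support of $Q_{00}$.

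Link $i$ carries the signal of User $i$. For $\xi\in[0,1]$, let
$$P_{1,\xi}\triangleq(1-\xi)P^{(2)}_{00}+\xi P^{(2)}_{10},\qquad Q_{1,\xi}\triangleq(1-\xi)Q_{00}+\xi Q_{10}.$$
Define $P_{2,\xi}$ and $Q_{2,\xi}$ symmetrically, and set
$$b_i\triangleq\mathbb D(P_{i,1}\|P_{i,0}),\qquad d_i\triangleq\mathbb D(Q_{i,1}\|Q_{00}).$$

**Definition 3.1.** The eavesdropper is *dominant* if there is $\kappa<1$ such that $\mathbb D(P_{i,\xi}\|P_{i,0})\le\kappa\,\mathbb D(Q_{i,\xi}\|Q_{00})$ for all $i$ and $\xi$.

By convexity, this holds if each link is the eavesdropper's channel followed by a kernel with positive entries.

User $i$ has a uniform message $W_i\in[1;M_i]$ and may have a private random seed. Messages and seeds are mutually independent, and there is no shared key. Each input is a function of its sender's message, seed and past outputs. After $n$ slots, each user estimates the other's message, and $P_e$ is the probability that either estimate is wrong. A scheme is *$\delta$-covert* if $\mathbb D(P_{Z^n}\|Q_{00}^{\otimes n})\le\delta$. Our converses allow seeds. Our achievability result uses none, as in [1].

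**Definition 3.2.** For $\delta>0$, throughputs $(r_1,r_2)$ are achievable if some sequence of schemes satisfies $\liminf\log M_i/\sqrt{n\delta}\ge r_i$, $P_e\to0$ and $\limsup\mathbb D(P_{Z^n}\|Q_{00}^{\otimes n})\le\delta$.

By (A1) and (A2), any possible history of User 1 can occur together with any possible history of User 2. If both users could pulse in the same slot, the alarm would have positive probability and the relative entropy would be infinite. Hence every $\delta$-covert scheme admits a fixed partition $[1;n]=\mathcal T_1\cup\mathcal T_2$ such that only User $i$, the *speaker*, may pulse in $\mathcal T_i$.

**Definition 3.3.** A scheme has *$k$ rounds* if this partition can be chosen so that the speaker changes at most $k-1$ times.

Let $X_t$ be the speaker's input in slot $t$ and $Y_t$ the listener's output. The speaker can simulate its own output from a seed, so we discard that output in the converses. Let $A_0$ and $B_0$ consist of the message and seed of User 1 and User 2, respectively. The users' *views* are
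$$A_t\triangleq(A_0,(Y_u)_{u\le t,\,u\in\mathcal T_2}),\qquad B_t\triangleq(B_0,(Y_u)_{u\le t,\,u\in\mathcal T_1}),$$
and we write $A\triangleq A_n$ and $B\triangleq B_n$.

## IV. Preliminaries: Idle Laws and Composite Symbols

### A. Divergence from the Idle Law

Let $F$ be a collection of outputs, possibly including $A_0$ or $B_0$. Its *idle law* is the product law in which each output has its law under input $0$, while $A_0$ and $B_0$ keep their actual laws. Let $\mathsf D(F|U)$ be the relative entropy of $P_{F|U}$ from the idle law, averaged over $U$. Then
$$\mathsf D(F,G|U)=\mathsf D(F|U)+\mathsf D(G|F,U),\qquad \mathsf D(F|U,V)=\mathsf D(F|U)+\mathbb I(F;V|U).\tag{1}$$
Thus conditioning increases $\mathsf D$, and $\mathsf D$ is superadditive. For a $\delta$-covert scheme, Pinsker's inequality gives $\delta\ge\sum_t\mathsf D(Z_t)\ge c\sum_t(\mathbb EX_t)^2$. Therefore
$$\sum_t\mathbb EX_t\le C\sqrt{n\delta}.\tag{2}$$

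Let $\psi(z)\triangleq z-1+e^{-z}\ge0$. If $z=\log(P/Q)(Y)$ with $Y\sim P$, then $\mathbb Ee^{-z}\le1$, so
$$\mathbb E\psi(z)\le\mathbb Ez.\tag{3}$$

The first lemma shows that dominance survives a small improvement of the link and a perturbation of its noise. Given the input, let $Y'$ be an independent second copy of the listener's output $Y$, erased with probability $1-\mu$. Let $P^+_{i,\xi}$ be the law of $Y^+\triangleq(Y,Y')$ under a Bernoulli$(\xi)$ input.

**Lemma 4.1.** If the eavesdropper is dominant, there are $\mu,\kappa_1\in(0,1)$ and $C$ such that, on both links, every joint law $R$ of $(X,Y^+)$ with $R(X=1)=\xi$ satisfies
$$\mathbb D(R_{Y^+}\|P^+_{i,0})\le\kappa_1\mathbb D(Q_{i,\xi}\|Q_{00})+C\,\mathbb D(R_{Y^+|X}\|P^+_{i,X}|R_X).$$

*Proof:* See Appendix A. ∎

The second lemma shows that two copies of a covert signal must share information in order to share pulses.

**Lemma 4.2.** Let $(X,\tilde X)$ be an exchangeable pair of random binary vectors. Let $Z$ be the eavesdropper's output when $X$ is sent on link $i$. If $d_i\ge2$, then
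$$\mathbb I(X;\tilde X)+\mathsf D(Z)\ge(d_i-5)\sum_t\mathbb P(X_t=\tilde X_t=1).$$

*Proof:* See Appendix B. ∎

### B. Composite Symbols

A *composite symbol* is a subprotocol that occupies a frame of $\Lambda$ slots and depends on one bit $\sigma$. The slots need not be consecutive. If $G_\sigma\ll Q_{00}^{\otimes\Lambda}$ is the eavesdropper's law in the frame, put
$$\phi(s)\triangleq\max_\sigma s\,\mathbb D_{1+s}(G_\sigma\|Q_{00}^{\otimes\Lambda}),\qquad \chi\triangleq e^{\phi(1)}-1.$$

To *hide* $w$ symbols, arrange $wN$ frames in $w$ groups of $N$. A uniform key selects a word from a public table of $M_0$ words in $[1;N]^w$. The word specifies the frame used in each group, and all other frames stay idle.

**Lemma 4.3.** Let $s\in(0,1]$ and $\log M_0\ge4w\phi(s)/s$. For any random word $\sigma^w$ independent of the key, there is a table for which the eavesdropper's output satisfies
$$\mathsf D(Z|\sigma^w)\le w\chi/N+(1+1/s)M_0^{-s/4}.$$

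*Proof:* See Appendix C. ∎

Our scheme uses the following *echo symbol*. Its frame has $L$ cells. Each cell has $m$ slots for User $i$, the prober, and one later slot for the other user, $i'$.

1. The prober picks one cell uniformly and sends $m$ pulses in it.
2. User $i'$ tests every cell for such a burst. The test accepts a true burst with probability $\pi\ge1/2$.
3. User $i'$ sends $\sigma$ in the reply slot of every accepted cell, and $0$ elsewhere.
4. The prober reads only the reply slot of the cell it picked. This output has law $P_{i',\sigma\pi}$.

The burst is hidden when $L$ is well above $e^{md_i}$. User $i'$ need not locate it. It only needs a list of about $Le^{-mb_i}$ cells, and the square root law lets it reply to the whole list if this number is well below $\sqrt L$. The two requirements are compatible when $d_i<2b_i$.

Call $\gamma\in(0,1)$ *admissible* for link $i$ if there are $s\in(0,1]$ and $\nu>0$ such that, for every large $u$, some echo symbol with prober $i$ and $L$ a power of two satisfies
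$$\phi(s)\le e^{(1-1/\gamma-\nu)u},\qquad \Lambda\le e^{(1+1/\gamma-\nu)u},\qquad \Lambda\chi\le e^{(2-2\nu)u}.\tag{4}$$

**Lemma 4.4.** If $d_i<2b_i$, some $\gamma<1$ is admissible for link $i$. Moreover, every $\gamma<1$ with $\mathbb D_2(Q_{i,1}\|Q_{00})<2\gamma b_i$ is admissible with $s=1$.

*Proof:* See Appendix D. ∎

## V. Main Results

All results assume (A1)–(A3).

**Theorem 5.1.** Fix $\delta>0$. The following hold with deterministic encoders and no key.

(a) If $d_i<2b_i$ for at least one $i$, then some throughputs $r_1,r_2>0$ are achievable with $O(\log\log n)$ rounds.

(b) Suppose $\gamma<1$ and $\mathbb D_2(Q_{i,1}\|Q_{00})<2\gamma b_i$ for both $i$. Then $\log_{1/\gamma}\log n+O(1)$ rounds suffice in (a). For each fixed $k\ge2$, there are also $k$-round schemes with vanishing error, vanishing relative entropy, and
$$\log M_1M_2\ge c\,n^{(1-\gamma^{k-1})/2}.$$

*Proof:* See Section VI-A. ∎

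**Theorem 5.2.** Suppose the eavesdropper is dominant. There are $\epsilon_0>0$ and $C$, depending only on the channel, such that every $\delta$-covert $k$-round scheme with $0<\delta\le n$ and $P_e\le\epsilon_0$ satisfies
$$\log M_i\le C\left(1+\delta\,(n/\delta)^{1/2-2^{-k}}\right),\qquad i=1,2.$$

*Proof:* See Section VI-B. ∎

By Theorem 5.2, a positive throughput requires $2^{-k}\log n=O(1)$. Combining the two theorems gives the following law.

**Corollary 5.3.** Suppose the eavesdropper is dominant and $d_i<2b_i$ for some $i$. Then positive throughputs are achievable with $O(\log\log n)$ rounds, and any scheme achieving a positive throughput uses at least $\log_2\log n-O(1)$ rounds.

The next result places no restriction on the interaction.

**Theorem 5.4.** For every $\epsilon>0$ there is $C_\epsilon$, independent of the channel, with the following property. If
$$d_i\ge(2+\epsilon)\,\mathbb D_\infty(P_{i,1}\|P_{i,0})+C_\epsilon\qquad\text{for both } i,$$
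then every $\delta$-covert scheme of any blocklength satisfies
$$(1-2P_e)\log M_i\le2\delta+\log2,\qquad i=1,2.$$

*Proof:* See Section VI-C. ∎

To illustrate these results, let each user hear the other through a binary symmetric channel with crossover probability $p<1/2$. Let the eavesdropper receive the alarm on input $(1,1)$, and otherwise observe $X_1\vee X_2$ with crossover probability $q<1/2$. The eavesdropper is dominant whenever $q<p$. For $p=0.1$ and $q=0.03$ we have $b_i\approx1.76$ and $d_i\approx3.27$, so Corollary 5.3 applies.

Now let $q=p^g$ with $g>0$ fixed. As $p\to0$, both $b_i$ and $\mathbb D_\infty(P_{i,1}\|P_{i,0})$ are asymptotic to $\log(1/p)$. Both $d_i$ and $\mathbb D_2(Q_{i,1}\|Q_{00})$ are asymptotic to $g\log(1/p)$. For all sufficiently small $p$, we obtain three regimes.

| Regime | Keyless covert bits | Rounds needed for order $\sqrt n$ |
|---|---|---|
| $g<1$ | $\Theta(\sqrt n)$, by [1, Theorem 5.1] | at most 2 |
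| $1<g<2$ | $\Theta(\sqrt n)$ | $\Theta(\log\log n)$ |
| $g>2$ | $O(1)$ | no number suffices |

For any $\gamma\in(1/2,1)$, choose $1<g<2\gamma$ and $p$ small. Then Theorems 5.1(b) and 5.2 both apply. Letting $\gamma\downarrow1/2$ shows that neither the exponent $1/2-2^{-k}$ nor the leading constant in $\log_2\log n$ can be improved over the class of dominant eavesdroppers.

For a fixed channel, we do not determine the exact $k$-round exponent, the exact threshold for positive capacity, or the value of that capacity.

## VI. Proofs of Main Results

### A. Achievability Proof of Theorem 5.1

For (a), fix a link and an admissible $\gamma$ from Lemma 4.4, and always probe on that link. For (b), use the given $\gamma$ and alternate the links. Fix $s$ and $\nu$ such that (4) holds for the links used.

The channel $\sigma\mapsto P_{i',\sigma\pi}$ can be degraded to $\sigma\mapsto P_{i',\sigma/2}$, a fixed channel of positive capacity. The random coding exponent is positive at rates below capacity [17]. Hence there is $c_0>0$ such that, for large $w$, one can send $\lfloor c_0w\rfloor$ bits in $w$ echo symbols with maximum-likelihood error at most $e^{-c_0w}$. The same holds for $w$ ordinary channel uses.

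*a) Stages:* Put
$$u_j\triangleq\tfrac12\gamma^j\log n,\qquad w_j\triangleq\lfloor\sqrt n\,e^{-u_j}\rfloor,\qquad n_j\triangleq ne^{-\nu u_j}.$$
We run stages $j=1,\dots,J$, where $u_J\ge u_*$ for a large constant $u_*$. We take $u_*$ large enough that
$$\sum_{j=1}^Je^{-\nu u_j}\le\sum_{l\ge0}e^{-\nu u_*\gamma^{-l}}\le\min\{1/4,\delta/8\}.\tag{5}$$
Stage $j$ uses $w_j$ echo symbols satisfying (4) with $u=u_j$. Their parameters are denoted $\phi_j,\Lambda_j,\chi_j$. They carry a fresh uniform string $K_j$ of $\lfloor c_0w_j\rfloor$ bits, drawn by the replying user. Stage 1 is sent directly. Stage $j\ge2$ is hidden with the key $K_{j-1}$ and with $N_j\triangleq\lfloor n_j/(w_j\Lambda_j)\rfloor$.

We first analyze an ideal run, in which users have fair coins and every decoded key is replaced by its true value.

*b) Covertness in every stage:* Since $u_j/\gamma=u_{j-1}\le\frac12\log n$, the bounds (4) give
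$$w_j\Lambda_j\le n_j,\qquad w_j\phi_j(s)\le\sqrt n\,e^{-u_{j-1}}e^{-\nu u_j},\qquad \frac{w_j\chi_j}{N_j}\le\frac{2w_j^2\Lambda_j\chi_j}{n_j}\le2e^{-\nu u_j}.$$
The first bound shows that $N_j\ge1$ and that stage $j$ fits in $n_j$ slots.

Let $Z^{(j)}$ be the eavesdropper's output in stage $j$. For $j=1$, the second bound gives $\mathsf D(Z^{(1)}|K_1)\le w_1\phi_1(s)/s=o(1)$. For $j\ge2$, it gives $w_j\phi_j(s)\le2w_{j-1}e^{-\nu u_*}$. Thus $K_{j-1}$ is long enough for Lemma 4.3 when $u_*$ is large, and
$$\mathsf D(Z^{(j)}|K_j)\le2e^{-\nu u_j}+e^{-n^c}.$$

*c) Chaining the stages:* Everything observed in later stages is independent of $Z^{(j)}$ given $K_j$. Apply the chain rule (1), starting from the last stage. Since conditioning increases $\mathsf D$, stage $j$ contributes at most $\mathsf D(Z^{(j)}|K_j)$. By (5), the stages together use at most $n/4$ slots and contribute at most $\delta/4+o(1)$. If $J$ is fixed, they contribute $o(1)$.

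To obtain positive throughputs, take the largest $J$ with $u_J\ge u_*$. Then $J=\log_{1/\gamma}\log n+O(1)$, and $K_J$ has $\Omega(\sqrt n)$ bits. Add a final stage in which each user sends its message in $w=\lfloor c_1\sqrt n\rfloor$ ordinary symbols. These are hidden with that user's half of $K_J$ and with $N=\lfloor n/(8w)\rfloor$.

For small $c_1>0$, Lemma 4.3 applies with $\Lambda=s=1$. Each user then adds at most $n/8$ slots and $16c_1^2\chi+o(1)\le\delta/4+o(1)$ to the relative entropy. Each message has $\Omega(\sqrt n)$ bits.

*d) Number of rounds:* With one probing link, each stage takes two rounds. With alternating links, the prober of stage $j+1$ is the user who drew $K_j$. It can therefore send these probes in the same round as its replies of stage $j$. The other user decodes $K_j$ at the end of that round, and only then tests the probes. Hence $J$ stages take $J+1$ rounds. The final stage adds at most two rounds.

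For fixed $k$, omit the final stage, take $J=k-1$, and let $K_J$ be the message. This gives the message length in (b).

*e) Removing the idealization:* The scheme uses $o(n)$ fair coins. Place the remaining slots, at least $n/2$ of them, at the start and leave them idle. Each user reduces its outputs in these slots to nondegenerate bits, splits the bits into pairs, and keeps the first bit of every unequal pair [18]. By (A1), the resulting fair coins are independent across users and independent of the eavesdropper. There are enough of them except with probability $e^{-cn}$.

The real and ideal runs can be coupled to agree unless the coins run out or a decoding error occurs. This has probability $\varepsilon_n\le e^{-n^c}$. The assignment of slots to speakers is fixed, so no error can trigger the alarm. Both output laws are therefore absolutely continuous with respect to $Q_{00}^{\otimes n}$. By Fano's inequality, their relative entropies from $Q_{00}^{\otimes n}$ differ by at most $Cn\varepsilon_n+h(\varepsilon_n)\to0$. ∎

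### B. Converse Proof of Theorem 5.2

In this subsection, constants depend only on the channel. We measure how well each user can locate the other's pulses by
$$\mathcal E_A\triangleq\sum_{t\in\mathcal T_2}\mathbb E\big[\mathbb E[X_t|A]^2\big],\qquad \mathcal E_B\triangleq\sum_{t\in\mathcal T_1}\mathbb E\big[\mathbb E[X_t|B]^2\big].$$
We show that each quantity is controlled by the geometric mean of the other and $\sqrt{n\delta}$.

Adjoin the extra outputs $Y_t'$ of Lemma 4.1, which the scheme does not use. In steps a)–c), the vectors $Z$, $Y'$ and $Y^+$ are indexed by $\mathcal T_2$ only. Let $U$ be any function of $B_0$.

*a) Comparison with the eavesdropper:* For $t\in\mathcal T_2$, let $F_t\triangleq(U,A_0,Y^+_{<t},Z_{>t})$. Telescoping with (1) gives
$$\mathsf D(Y^+|U,A_0)-\mathsf D(Z|U,A_0)=\sum_{t\in\mathcal T_2}\big[\mathsf D(Y_t^+|F_t)-\mathsf D(Z_t|F_t)\big].$$
We also have $\mathsf D(Y^+|U,A_0)\le\sum_t\mathsf D(Y_t^+|F_t)$. Add these two relations with weights $\kappa_1$ and $1-\kappa_1$. Since $Z_t$ is independent of $F_t$ given $X_t$, Lemma 4.1 applies conditionally on $F_t$ and yields
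$$\mathsf D(Y^+|U,A_0)\le\kappa_1\mathsf D(Z|U,A_0)+C\sum_{t\in\mathcal T_2}\mathbb I(Y_t^+;F_t|X_t).$$

The output $Y_t^+$ depends on $(A_{t-1},B_{t-1})$ only through $X_t$. Given these two views, $Y'_{<t}$, $Y_t'$ and $(Y_t,Z)$ are independent. Consequently
$$\mathbb I(Y_t^+;F_t|X_t)\le\mathbb I(Z;Y_t|A_{t-1},B_{t-1}).$$
Since $A_0$ and $B_0$ are independent, (1) also gives $\mathsf D(Z|U,A_0)\le\delta+\mathbb H(U)+\mathbb I(Z;A_0|B_0)$. Therefore
$$\mathsf D(Y^+|U,A_0)\le\kappa_1\mathbb H(U)+\delta+C\Phi,\tag{6}$$
where
$$\Phi\triangleq\mathbb I(Z;A_0|B_0)+\sum_{t\in\mathcal T_2}\mathbb I(Z;Y_t|A_{t-1},B_{t-1}).$$

*b) The cost of feedback:* The Markov chain $Z-B-A$ gives $\mathbb I(Z;A,B|B_0)=\mathbb I(Z;B|B_0)$. Expanding both sides in time order moves $\Phi$ to the opposite link:
$$\Phi=\sum_{t\in\mathcal T_1}\big[\mathbb I(Z;Y_t|B_{t-1})-\mathbb I(Z;Y_t|A_{t-1},B_{t-1})\big].$$
With $G_t\triangleq(Z,B_{t-1})$, the $t$-th term is at most $\mathsf D(Y_t|G_t)-\mathbb I(Y_t;G_t|X_t)$.

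Let $R$ be the law of $(X,Y)=(X_t,Y_t)$ given a value of $G_t$. Then
$$\mathbb D(R_Y\|P_{1,0})-\mathbb D(R_{Y|X}\|P_{1,X}|R_X)=\mathbb E_R\Big[X\log\frac{P_{1,1}(Y)}{P_{1,0}(Y)}\Big]-\mathbb I_R(X;Y).$$
Moreover,
$$\mathbb I_R(X;Y)\ge R_X(1)\,\mathbb D(R_{Y|X=1}\|R_Y)\ge\mathbb E_R\Big[X\log\frac{P_{1,1}(Y)}{R_Y(Y)}\Big].$$
Hence
$$\Phi\le\sum_{t\in\mathcal T_1}\mathbb E[X_tz_t],\qquad z_t\triangleq\log\frac{P_{Y_t|G_t}(Y_t|G_t)}{P_{1,0}(Y_t)}.$$

The variable $z_t$ is a function of $(Z,B)$, and $\mathbb E[X_t|Z,B]=\mathbb E[X_t|B]$. Since $z_t$ is bounded above by a constant, $\max(z_t,0)^2\le C\psi(z_t)$. The Cauchy–Schwarz inequality and (3) give $\Phi\le C(\mathcal E_B\sum_t\mathbb Ez_t)^{1/2}$. By (1),
$$\sum_{t\in\mathcal T_1}\mathbb Ez_t=\mathsf D\big((Y_t)_{t\in\mathcal T_1}|B_0\big)+\mathbb I(B;Z|B_0)\le b_1\sum_{t\in\mathcal T_1}\mathbb EX_t+d_2\sum_{t\in\mathcal T_2}\mathbb EX_t.$$
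Using (2), we conclude that
$$\Phi\le C\big(\sqrt{n\delta}\,\mathcal E_B\big)^{1/2}.\tag{7}$$

*c) Two consequences:* Take $U$ constant. Pinsker's inequality gives
$$\mathsf D(Y^+|A_0)\ge\mathsf D(Y'|A)\ge\sum_{t\in\mathcal T_2}\mathsf D(Y'_t|A)\ge c\,\mathcal E_A.$$
By (6) and (7),
$$\mathcal E_A\le C\delta+C\big(\sqrt{n\delta}\,\mathcal E_B\big)^{1/2}.\tag{8}$$
Next take $U=W_2$. Since $\mathbb I(W_2;A)\le\mathsf D(Y^+|W_2,A_0)$, Fano's inequality gives
$$(1-\kappa_1-P_e)\log M_2\le\log2+\delta+C\big(\sqrt{n\delta}\,\mathcal E_B\big)^{1/2}.\tag{9}$$
Both bounds also hold with the users exchanged.

*d) Induction over rounds:* Stop the scheme after round $j$. The stopped scheme is still $\delta$-covert. Let $\mathcal E_j$ be the value of $\mathcal E_A$ or $\mathcal E_B$ belonging to the listener of that round. The speaker has received nothing since round $j-1$, so its value is $\mathcal E_{j-1}$, with $\mathcal E_0=0$.

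With $\lambda\triangleq\sqrt{n/\delta}\ge1$, inequality (8) reads
$$\mathcal E_j/\delta\le C\big(1+\sqrt{\lambda\,\mathcal E_{j-1}/\delta}\big).$$
Choose $C'$ with $C(1+\sqrt{C'})\le C'$. Induction gives $\mathcal E_j\le C'\delta\lambda^{1-2^{1-j}}$ for all $j\ge1$.

Finally, apply (9) to the scheme stopped after the last round in which the decoding user listens. If that user never listens, Fano's inequality alone bounds the message. With $\epsilon_0\triangleq(1-\kappa_1)/2$, we obtain $\log M_i\le C(1+\delta\lambda^{1-2^{1-k}})$, which is the claim. ∎

### C. Converse Proof of Theorem 5.4

We couple two copies of each user and study a functional $S$ of the coupling. Reliability forces $S$ to be large for some coupling. Covertness forces it to be small for all of them.

Choose $\eta\le1/9$, with $1/\eta$ an integer, such that
$$2+23\eta\le(2+\epsilon)(1-8\eta).\tag{10}$$
Put $C_\epsilon\triangleq5+(2+\epsilon)\eta^{-5}$. For $t\in\mathcal T_i$, let $\ell_t\triangleq\mathbb D_\infty(P_{i,1}\|P_{i,0})+\eta^{-5}$, so that $d_i-5\ge(2+\epsilon)\ell_t$. For a set $T$ of slots, write $\|T\|\triangleq\sum_{t\in T}\ell_t$. Note that $|T|\le\eta^5\|T\|$.

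*a) Upgrading the links:* We can write $P_{i,0}=e^{-\ell_t}P_{i,1}+(1-e^{-\ell_t})P_i'$ for some law $P_i'$. A listener can therefore simulate its output from $X_t\vee N_t$, where the $N_t$ are independent Bernoulli$(e^{-\ell_t})$ variables. We may thus assume $Y_t=X_t\vee N_t$, with the same partition of the slots.

Let $\mathsf X$ be the set of slots containing a pulse, and let $w\triangleq\mathbb E\|\mathsf X\|$. On its support, $P_{AB}$ has density $e^{\|\mathsf X\|}$ with respect to the idle law. Hence
$$\mathbb I(A;B)=w-\Delta,\qquad\Delta\triangleq\mathsf D(A)+\mathsf D(B).\tag{11}$$

*b) Squares:* A *square* is a joint law of $\mathbf A=(A,\tilde A)$ and $\mathbf B=(B,\tilde B)$ under which $(A,B)$, $(A,\tilde B)$, $(\tilde A,B)$ and $(\tilde A,\tilde B)$ all have law $P_{AB}$. Let $\alpha\triangleq\mathbb I(A;\tilde A)+\mathbb I(B;\tilde B)$ and
$$S\triangleq4\,\mathbb I(A;B)-\alpha-\mathbb I(\mathbf A;\mathbf B)=\mathbb H(\mathbf A,\mathbf B)+2\mathbb H(A)+2\mathbb H(B)-4\mathbb H(A,B).\tag{12}$$

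One square is obtained as follows. Draw $\tilde A$ as a conditionally independent copy of $A$ given $B$. Then draw $\tilde B$ as a conditionally independent copy of $B$ given $\mathbf A$. For this square,
$$\mathbb H(\mathbf A,\mathbf B)=4\mathbb H(A,B)-2\mathbb H(B)-\mathbb H(\mathbf A),$$
so $S=\mathbb I(A;\tilde A)$. The messages in $A$ and $\tilde A$ each equal the estimate made from $B$ with probability at least $1-P_e$. Fano's inequality, and the symmetric construction, give
$$\max_{\text{squares}}S\ge(1-2P_e)\log M_i-\log2,\qquad i=1,2.\tag{13}$$

For any square, let $\tilde{\mathsf X}$ be the pulse set of $(\tilde A,\tilde B)$, and put
$$O\triangleq\mathsf X\cap\tilde{\mathsf X},\qquad\Omega\triangleq\mathsf X\cup\tilde{\mathsf X},\qquad v\triangleq\mathbb E\|O\|.$$
The parts of $O$ and $\Omega$ in $\mathcal T_1$ are functions of $\mathbf A$. Their parts in $\mathcal T_2$ are functions of $\mathbf B$.

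From now on, fix the square that maximizes $S+\eta v$. Squares form a compact convex set and the objective is strictly concave, so the maximizer is unique. It is therefore invariant under each of the swaps $A\leftrightarrow\tilde A$ and $B\leftrightarrow\tilde B$. By (13), it suffices to prove that $S+\eta v\le2\delta$.

*c) An auxiliary variable:* Let $\mathbf V_t$ be the pair of complete views of the listeners of slot $t$. Thus $\mathbf V_t=\mathbf B$ on $\mathcal T_1$ and $\mathbf V_t=\mathbf A$ on $\mathcal T_2$. Starting from $\Sigma_0=\emptyset$, define
$$U_j\triangleq(\Sigma_0,\dots,\Sigma_j),\qquad \Theta_j\triangleq\{t:\mathbb P(t\in O|U_j,\mathbf V_t)>\eta\},\qquad\Sigma_{j+1}\triangleq O\cap\Theta_j.$$
These variables are functions of $(\mathbf A,\mathbf B)$ and are invariant under both swaps. The sets $\Sigma_j$ increase within $O$. Hence some $j<1/\eta$ satisfies
$$\mathbb E\|\Sigma_{j+1}\setminus\Sigma_j\|\le\eta v.\tag{14}$$
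Fix this $j$, and write $U\triangleq U_j$ and $\Sigma\triangleq\Sigma_j$.

For each $l$, the set $\Sigma_{l+1}$ is contained in $(\Theta_l\cap\mathcal T_1)\cup(O\cap\mathcal T_2)$. The latter set is determined by $(U_l,\mathbf B)$. By Markov's inequality, its expected size is at most $\mathbb E|O|/\eta\le\eta^4v$. Thus $\mathbb H(\Sigma_{l+1}|U_l,\mathbf B)\le\eta^4v$. Summing over $l<j$, and arguing likewise for $\mathbf A$, gives
$$\mathbb H(U|\mathbf A)\le\eta^3v,\qquad\mathbb H(U|\mathbf B)\le\eta^3v.\tag{15}$$

*d) Pulses outside the overlap are hard to locate:* Let $F\triangleq(U,O\cap\mathcal T_1)$. Given $(\mathbf B,F)$, the pair $(A,\tilde A)$ is exchangeable. Replace it by a pair $\mathbf A'$ of independent samples from its common conditional marginal. This produces another square, with overlap $O'\supseteq O$ and values $S'$ and $v'$. We have
$$v'-v=\sum_{t\in\mathcal T_1}\ell_t\,\mathbb E\big[\mathbb P(t\in\mathsf X\setminus O|\mathbf B,F)^2\big].$$

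Independence maximizes entropy for fixed marginals, so $\mathbb H(\mathbf A',\mathbf B,F)\ge\mathbb H(\mathbf A,\mathbf B)$. Since $O\subseteq O'$, we also have
$$\mathbb H(F|\mathbf A',\mathbf B)\le\mathbb H(U|\mathbf B)+\mathbb E|O'|\le\eta^3v+\eta^5v'.$$
Hence $S'\ge S-\eta^3v-\eta^5v'$. Optimality gives $\eta(v'-v)\le\eta^3v+\eta^5v'$, that is, $v'-v\le\eta^2v/(1-\eta^2)$.

By exchangeability, $\mathbb P(t\in\Omega\setminus O|\mathbf B,F)=2\,\mathbb P(t\in\mathsf X\setminus O|\mathbf B,F)$ for $t\in\mathcal T_1$. Let $\pi_t'\triangleq\mathbb P(t\in\Omega\setminus O|U,\mathbf V_t)$. Jensen's inequality, and the same argument on $\mathcal T_2$, yield
$$\sum_t\ell_t\,\mathbb E[\pi_t'^2]\le\frac{8\eta^2v}{1-\eta^2}\le9\eta^2v.\tag{16}$$

*e) Information between the two pairs:* Let $\mathbf Y_t\triangleq(Y_t,\tilde Y_t)$. Let $G_t$ consist of $U$ and the two listeners' views before slot $t$. Let $z_t$ be the log-likelihood ratio of $P_{\mathbf Y_t|G_t}$ to the idle law, evaluated at $\mathbf Y_t$. Then $z_t\le2\ell_t$. By (1) and (3),
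$$\sum_t\mathbb E\psi(z_t)\le\mathsf D(\mathbf A|U)+\mathsf D(\mathbf B|U)\le\Gamma\triangleq\alpha+2\Delta+2\mathbb H(U).\tag{17}$$

Let $\omega_t\triangleq\mathbf 1\{t\in\Omega\}$, which is a function of the speakers' past views. Slot $t$ increases the mutual information between the two pairs of views, given $U$, by at least $\mathbb I(\omega_t;\mathbf Y_t|G_t)$.

In a square, $\omega_t=1$ forces $\mathbf Y_t=(1,1)$, whose idle probability is $e^{-2\ell_t}$. Keeping only the contribution of $\omega_t=1$ gives $\mathbb I(\omega_t;\mathbf Y_t|G_t)\ge\mathbb E[\omega_t(2\ell_t-z_t)]$. Since $\mathbb E\|\Omega\|=2w-v$,
$$\mathbb I(\mathbf A;\mathbf B|U)\ge4w-2v-\sum_t\mathbb E[\omega_tz_t].\tag{18}$$

Let $\pi_t\triangleq\mathbb P(t\in O\setminus\Sigma|U,\mathbf V_t)$. As $z_t$ is a function of $(U,\mathbf V_t)$,
$$\mathbb E[\omega_tz_t]=\mathbb E\big[(\mathbf 1\{t\in\Sigma\}+\pi_t+\pi_t')z_t\big].$$
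For $\pi\in[0,1]$ and $z\le2\ell_t$, we claim that
$$\pi z\le2\eta\psi(z)+\frac{\pi^2}{2\eta}+2\ell_t\,\pi\,\mathbf 1\{\pi>\eta\}.\tag{19}$$
Only the case $z\ge0$ and $\pi\le\eta$ needs proof. With $y=1-e^{-z}$, we have $\psi(z)\ge y^2/2$. Then $\pi z=\pi\psi(z)+\pi y\le\eta\psi(z)+\eta y^2/2+\pi^2/(2\eta)$, which gives (19).

Apply (19) to both $\pi_t$ and $\pi_t'$. For $\pi_t$, we have $\sum_t\mathbb E\pi_t^2\le\mathbb E|O|\le\eta^5v$. By (14),
$$\sum_t\ell_t\,\mathbb E[\pi_t\mathbf 1\{\pi_t>\eta\}]=\mathbb E\|\Sigma_{j+1}\setminus\Sigma_j\|\le\eta v.$$
For $\pi_t'$, use (16) together with $\pi\mathbf 1\{\pi>\eta\}\le\pi^2/\eta$. The last two terms of (19) then contribute at most $(\eta^4/2+2\eta+9\eta^6/2+18\eta)v\le21\eta v$ in total. With (17), this gives
$$\sum_t\mathbb E[\omega_tz_t]\le2\,\mathbb E\|\Sigma\|+4\eta\Gamma+21\eta v.\tag{20}$$

Since $U$ is a function of $(\mathbf A,\mathbf B)$,
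$$\mathbb I(\mathbf A;\mathbf B)=\mathbb I(\mathbf A;\mathbf B|U)+\mathbb H(U)-\mathbb H(U|\mathbf A)-\mathbb H(U|\mathbf B).$$
Substitute this identity into (12), and use (11), (15), (18) and (20). Dropping the term $-(4-8\eta)\Delta\le0$, we obtain
$$S+\eta v\le\big[(2+23\eta)v-(1-4\eta)\alpha\big]+\big[2\,\mathbb E\|\Sigma\|-(1-8\eta)\mathbb H(U)\big].\tag{21}$$

*f) Covertness:* Apply Lemma 4.2 on each link. Superadditivity of $\mathsf D$ gives
$$\alpha\ge(2+\epsilon)v-\delta.$$
Next generate $Z^n$ from $\mathsf X$ with fresh noise. Given $U$, every slot of $\Sigma$ contains a pulse. Therefore
$$\mathbb H(U)\ge\mathbb I(U;Z^n)\ge\sum_t\mathsf D(Z_t|U)-\delta\ge(2+\epsilon)\,\mathbb E\|\Sigma\|-\delta.$$
By (10), each bracket in (21) is at most $\delta$. Together with (13), this proves the theorem. ∎

## Appendix A: Proof of Lemma 4.1

Drop the link index. Bounding relative entropy by the $\chi^2$ distance on the event that $Y'$ is not erased gives
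$$\mathbb D(P_\xi^+\|P_0^+)\le\mathbb D(P_\xi\|P_0)+C\mu\xi^2.$$
Pinsker's inequality gives $\mathbb D(Q_\xi\|Q_{00})\ge c\xi^2$. We can therefore fix $\mu>0$ and $\kappa'<1$ such that $\mathbb D(P_\xi^+\|P_0^+)\le\kappa'\mathbb D(Q_\xi\|Q_{00})$ for all $\xi$.

Let $\Delta\triangleq\mathbb D(R_{Y^+|X}\|P_X^+|R_X)$. By convexity, $\mathbb D(R_{Y^+}\|P_\xi^+)\le\Delta$. Now write
$$\mathbb D(R_{Y^+}\|P_0^+)=\mathbb D(P_\xi^+\|P_0^+)+\mathbb D(R_{Y^+}\|P_\xi^+)+\sum_y(R_{Y^+}-P_\xi^+)(y)\log\frac{P_\xi^+(y)}{P_0^+(y)}.$$
Full support gives $|\log(P_\xi^+/P_0^+)|\le C\xi$. By Pinsker's inequality, the last sum is at most $C\xi\sqrt\Delta\le\zeta\xi^2+C^2\Delta/(4\zeta)$ for any $\zeta>0$. Taking $\zeta$ small proves the lemma. ∎

## Appendix B: Proof of Lemma 4.2

Let $V_t\triangleq X_t\tilde X_t$. By exchangeability,
$$\mathbb I(X;\tilde X)\ge\mathbb I(V;X)+\mathbb I(V;\tilde X)-\mathbb H(V)=\mathbb H(V)-2\mathbb H(V|X).$$
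Generate $Z$ so that $V-X-Z$ is a Markov chain, and let $F_t\triangleq(V_{<t},Z_{>t})$. Telescoping $\mathbb H(V_{\le t},Z_{>t})$ gives
$$\mathbb H(V)+\mathsf D(Z)=\sum_t\big[\mathbb H(V_t|F_t)+\mathsf D(Z_t|F_t)\big].$$
The Markov chain gives $\mathbb H(V|X)\le\sum_t\mathbb H(V_t|F_t,X_t)$.

Condition on $F_t$, and let $v\le\xi$ be the conditional means of $V_t$ and $X_t$. With $f(\xi)\triangleq\mathbb D(Q_{i,\xi}\|Q_{00})$, it remains to prove that
$$h(v)-2\xi h(v/\xi)+f(\xi)\ge(d_i-5)v.\tag{22}$$
We may assume $v>0$.

Let $\xi_0\triangleq e^{2-d_i}\le1$. A Bernoulli$(\xi)$ input conveys at most $h(\xi)$ nats, so
$$f(\xi)\ge\xi d_i-h(\xi)\ge\xi\big(1+\log(\xi/\xi_0)\big).$$
The function $((1+x)\log(1+x)-x)/x^2$ decreases on $[-1,\infty)$. It equals $1$ at $-1$ and $1/2$ at $0$. It follows that $f(\lambda\xi)\ge\lambda^2f(\xi)/2$ for $\lambda\in[0,1]$. In particular, $f(\xi)\ge\xi^2/(2\xi_0)$ for $\xi\le\xi_0$.

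Combining the two ranges of $\xi$, and then applying Bernoulli's inequality with exponent $\xi/v\ge1$, gives
$$f(\xi)\ge\xi\log\Big(1+\frac{\xi}{2\xi_0}\Big)\ge v\log\frac{\xi^2}{2\xi_0v}.$$
Finally, $h(v)\ge v\log(1/v)$ and $\xi h(v/\xi)\le v\log(e\xi/v)$. The left side of (22) is therefore at least $v(d_i-4-\log2)$. ∎

## Appendix C: Proof of Lemma 4.3

Draw the words of the table independently and uniformly, and fix $\sigma^w$. Let $\mathcal L$ be the likelihood ratio of the output under the first word to the idle law. Let $\bar{\mathcal L}$ be the average of this ratio over all words in $[1;N]^w$.

By symmetry, we may assume that the first word is sent. Jensen's inequality over the other words bounds the expected relative entropy by
$$\mathbb E\log(\bar{\mathcal L}+\mathcal L/M_0)\le\mathbb E\log(\bar{\mathcal L}+M_0^{-1/2})+\mathbb E\log(1+M_0^{-1/2}\mathcal L).$$

The mixture over one group has $\chi^2$ distance at most $\chi/N$ from the idle law. Hence $\mathbb E\log\bar{\mathcal L}\le w\chi/N$. Since $\mathbb E[1/\bar{\mathcal L}]\le1$, the first term is at most $w\chi/N+M_0^{-1/2}$.

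Since $\log(1+x)\le x^s/s$, the second term is at most $M_0^{-s/2}e^{w\phi(s)}/s\le M_0^{-s/4}/s$. Average over $\sigma^w$ and select a table that is no worse than the mean. ∎

## Appendix D: Proof of Lemma 4.4

Write $D_{1+s}\triangleq\mathbb D_{1+s}(Q_{i,1}\|Q_{00})$. Choose $s\in(0,1]$, $0<\tau<b_i$ and $\rho\in[\tau,2\tau)$ such that
$$\theta\triangleq2\tau-\rho\le s(\rho-D_{1+s}),\tag{23}$$
and put $a\triangleq\max\{\rho-\tau,D_2/2\}$. We show below that every $\gamma\in(a/(a+\theta),1)$ is admissible.

This implies both claims. If $d_i<2b_i$, take $s$ small and $\tau$ close to $b_i$, so that $D_{1+s}<2\tau$. Then (23) holds for $\rho$ close to $2\tau$. If $D_2<2\gamma b_i$, take $s=1$, any $\tau\in(D_2/(2\gamma),b_i)$, and $\rho=\tau+D_2/2$. Then (23) holds and $a/(a+\theta)=D_2/(2\tau)<\gamma$.

Let $L$ be the power of two in $[e^{\rho m},2e^{\rho m})$. A cell is accepted when the log-likelihood ratio of its $m$ outputs is at least $\tau m$. For large $m$, a probed cell is accepted with probability $\pi\ge1/2$. An unprobed cell is accepted with probability $\beta\le e^{-\tau m}\le1/2$.

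By (A1), the eavesdropper's laws in an unprobed and a probed cell are
$$F_0=Q_{00}^{\otimes m}\times Q_{i',\sigma\beta},\qquad F_1=Q_{i,1}^{\otimes m}\times Q_{i',\sigma\pi}.$$
Let $\lambda\triangleq F_0/Q_{00}^{\otimes(m+1)}$ and $\zeta\triangleq F_1/F_0$. Then $\lambda\le1+C\beta$ and $\zeta\le C\,Q_{i,1}^{\otimes m}/Q_{00}^{\otimes m}$. The likelihood ratio of the whole frame is
$$\Big(\prod_{j=1}^L\lambda_j\Big)\frac1L\sum_{j=1}^L\zeta_j.$$

We bound its $t$-th moment under $G_\sigma$ for $t\in(0,1]$. By symmetry, assume that cell 1 is probed. We have $1\le\mathbb E_{F_0}\lambda^t\le1+C\beta^2$. Tilt the law of each other cell by $\lambda^t/\mathbb E_{F_0}\lambda^t$. Under the tilted law, $\zeta$ has mean $\mathbb E_{F_1}\lambda^t/\mathbb E_{F_0}\lambda^t\le1+C\beta$. By Jensen's inequality, the moment is at most
$$(1+C\beta^2)^{L}(1+C\beta)\,\mathbb E_{F_1}\big[(1+C\beta+\zeta/L)^t\big].$$
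Now use $(x+y)^t\le x^t+y^t$, $\beta\le e^{-\theta m}$ and $L\beta^2\le2e^{-\theta m}$. We obtain
$$e^{\phi(t)}-1\le C\big(e^{-\theta m}+e^{-t(\rho-D_{1+t})m}\big).$$
Taking $t=s$ and $t=1$, and recalling that $\Lambda=(m+1)L$, gives
$$\phi(s)\le Ce^{-\theta m},\qquad\Lambda\le Cme^{\rho m},\qquad\Lambda\chi\le Cme^{2am}.$$

Since $\gamma>a/(a+\theta)$, we can choose $a'$ with $\gamma(a+\theta)<a'<\gamma\theta/(1-\gamma)$. As $\rho\le2a+\theta$, this choice satisfies
$$\theta/a'>1/\gamma-1,\qquad\rho/a'<1+1/\gamma,\qquad a/a'<1.$$
With $m=\lceil u/a'\rceil$, all three bounds in (4) hold for some $\nu>0$ and all large $u$. ∎
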